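# Learning Planning Domains with Negation-Free Conditional Effects from a Perfectly Justified Trace Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who knows that an observed plan has no redundant actions can draw conclusions about states it has never seen. For STRIPS with fully observed states, Bachor and Behnke (2024) showed that this reasoning reduces to checking one most restrictive domain, which places it in coNP. They left conditional effects open.

We add conditional effects to their negation-free formalism, with no bound on the number of effects or the size of their conditions. Deciding whether a single fully observed trace is perfectly justified in some domain then becomes NEXP-complete, and the same holds for optimality. The reason is that non-redundancy now carries exponentially much information. Using auxiliary actions and variables, a justified trace of polynomial size can force an effect to compute any given Boolean circuit, where validity alone may require exponentially many observations. We also locate the source of the hardness. Conditional deletions suffice, conditional additions alone keep the problem in coNP, and allowing negation in effect conditions moves it to P.

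## Introduction

Domain learning infers the preconditions and effects of actions from observed plan executions, called *traces*. A trace shows what is possible and never what is impossible. Bachor and Behnke (2024) proposed to obtain the missing negative information by assuming that the observed plan is non-redundant. It is *well-justified* if no single action can be dropped, and *perfectly justified* if no nonempty set of actions can. Two questions follow: how much does this assumption reveal, and how hard is it to use?

For fully observed STRIPS, both answers are modest. Among the domains that explain a trace there is a most restrictive one, essentially the safe model of Stern and Juba (2017). If any domain justifies the trace, this one does. Learning is thus no harder than checking a plan, and the assumption never forces the learner to return a different domain. Bachor, Dekker, and Behnke (2025) removed the state observations. All problems in these two papers lie in $\Sigma_2^{\mathrm P}$.

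We study conditional effects, an extension suggested by Bachor and Behnke. For planning it is benign, since plan existence stays in PSPACE (Nebel 2000). For learning from traces that are merely valid, Mordoch et al. (2024) showed that safe learning can require exponentially many samples. To our knowledge, justified traces have not been analyzed in this setting.

We keep full observability and the absence of negation, and find that both answers change. A short justified trace can determine the behavior of an action on exponentially many unseen states (Theorem 4). Deciding whether a justifying domain exists is NEXP-complete (Theorem 1), so it has no polynomial-time algorithm, without any complexity assumption. The hardness persists if we only ask to distinguish optimal traces from traces in which almost every action is redundant.

| Effects | Well-justified | Perfectly justified |
|---|---|---|
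| unconditional (Bachor and Behnke 2024) | in P | coNP-complete |
| only additions conditional | in P | in coNP |
| **conditional, or only deletions conditional** | NP-complete* | **NEXP-complete** |
| conditions of size at most a fixed $c\ge1$, variables of the input only | NP-complete* | $\Sigma_2^{\mathrm P}$-complete |
| conditional, negation allowed in conditions | in P | in P |

Table 1: Complexity of domain learning. The new entries in the last column also hold for optimality. Hardness marked * uses several traces.

## Problem Definition

We follow the conventions of Bachor and Behnke (2024) and extend their effects by conditions. A *state* is a finite set of variables.

**Definition 1.** *An* effect *$C\triangleright x$ consists of a finite set of variables $C$, its* condition*, and a variable $x$. It is* unconditional *if $C=\emptyset$. A* domain *$\delta$ assigns to each of finitely many actions $\mathtt a$ a set of variables $\mathrm{pre}(\mathtt a)$, a finite set of delete effects, and a finite set of add effects.*

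**Definition 2.** *Let $D_{\mathtt a}(\nu)$ be the set of all $x$ such that $\mathtt a$ has a delete effect $C\triangleright x$ with $C\subseteq\nu$. Define $A_{\mathtt a}(\nu)$ likewise from the add effects. The action $\mathtt a$ is* applicable *in $\nu$ if $\mathrm{pre}(\mathtt a)\subseteq\nu$, and then*

$$\mathrm{app}(\delta,\nu,\mathtt a):=(\nu\setminus D_{\mathtt a}(\nu))\cup A_{\mathtt a}(\nu).$$

As usual, an addition overrides a deletion. The maps $D_{\mathtt a}$ and $A_{\mathtt a}$ are monotone under inclusion. The successor state need not be.

### Plan Justification

A *plan* is a sequence of actions. It is *valid* in $\delta$ if its actions can be applied in turn, starting from the empty state. The last action plays the role of the goal. A *subplan* of $\pi$ is a proper subsequence that keeps the last action.

**Definition 3.** *A valid plan $\pi$ is*

1. well-justified *if no subplan of length $|\pi|-1$ is valid,*
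2. perfectly justified *if no subplan is valid,*
3. optimal *if no shorter valid plan has the same last action.*

Each property implies the preceding ones. The first two are due to Fink and Yang (1992).

### Domain Learning

**Definition 4.** *A* trace *$\tau$ is a plan of length $|\tau|$ together with the state after each action. Each step gives a* transition *$(\nu,\mathtt a,\nu')$ with* source *$\nu$ and* target *$\nu'$. The first source is $\emptyset$. A domain is* consistent *with $\tau$ if $\mathrm{app}(\delta,\nu,\mathtt a)=\nu'$ for all transitions. We write $\Delta(\tau)$ for the set of consistent domains.*

**Definition 5** (Domain Learning). *Given a trace $\tau$, decide whether its plan is well-justified (perfectly justified, optimal) in some $\delta\in\Delta(\tau)$.*

When several traces are given, one domain must serve for all of them. Unless stated otherwise, a domain may use additional variables that are false throughout the trace.

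A transition constrains the states above its source in one way and the states below it in another. The following is immediate from Definition 2 and monotonicity.

**Lemma 1.** *Let $(\nu,\mathtt a,\nu')$ be a transition of $\tau$ and let $\delta\in\Delta(\tau)$.*

*(i) If $\mu\supseteq\nu$, then $\mathtt a$ is applicable in $\mu$, $\ \nu'\setminus\nu\subseteq A_{\mathtt a}(\mu)$, and $\nu\setminus\nu'\subseteq D_{\mathtt a}(\mu)$.*

*(ii) If $\mu\subseteq\nu$, then $A_{\mathtt a}(\mu)\subseteq\nu'$ and $D_{\mathtt a}(\mu)\cap\nu'\subseteq A_{\mathtt a}(\nu)$.* □

In STRIPS, a learner who wants to invalidate subplans deletes as much as the trace permits. With conditional deletions it faces a choice. Deleting $x$ blocks the actions that require $x$, while keeping $x$ may trigger a later deletion of something else. Our reduction poses this choice in exponentially many states and makes the choices depend on each other.

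## Preliminary Results

We need three tools. The first bounds the size of the domains that must be considered. The second produces a trace that fixes the behavior of a planning task except for some designated deletions. The third forces such a deletion to ignore a prescribed part of the state.

### Bounding the Size of a Domain

**Lemma 2.** *Let $\delta$ be consistent with a set of traces. Let $P$ be a finite prefix-closed set of plans over their actions that contains their plans. Then there is a consistent domain $\delta'$ over these actions, of size polynomial in $|P|$ and the size of the traces, in which the same plans of $P$ are valid. If all additions of $\delta$ are unconditional, so are those of $\delta'$.*

*Proof.* Let $S$ be the set of states reached in $\delta$ by valid plans of $P$, including the empty plan. Let $W$ contain the variables of the traces and, for all $\nu,\mu\in S$ with $\nu\not\subseteq\mu$, one variable of $\nu\setminus\mu$. For $\nu,\mu\in S$ we then have $\nu\cap W\subseteq\mu\cap W$ if and only if $\nu\subseteq\mu$.

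The preconditions of the observed actions lie in $W$, and we keep them. Give $\mathtt a$ the delete effects $(\nu\cap W)\triangleright x$ for $\nu\in S$ and $x\in D_{\mathtt a}(\nu)\cap W$. Define the add effects in the same way. By monotonicity,

$$D'_{\mathtt a}(\mu\cap W)=D_{\mathtt a}(\mu)\cap W,\qquad A'_{\mathtt a}(\mu\cap W)=A_{\mathtt a}(\mu)\cap W\qquad(\mu\in S).$$

By induction, every plan of $P$ runs in $\delta'$ as it does in $\delta$, with its states restricted to $W$. If the additions of $\delta$ are unconditional, it suffices to keep the add effects obtained from $\emptyset\in S$. □

### Encoding an Open Task in a Trace

An open task is a planning task with negative preconditions in which some deletions are unspecified.

**Definition 6.** *An* open task *$\mathcal T$ consists of a finite set of variables $V$ and a nonempty finite set of actions $\mathcal A$. Each action has subsets $\mathrm{pre},\mathrm{neg},\mathrm{del},\mathrm{add},\mathrm{open}$ of $V$ such that*

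- *$\mathrm{pre}$, $\mathrm{add}$, and $\mathrm{open}$ are pairwise disjoint, and $\mathrm{del}\subseteq\mathrm{pre}$,*
- *$\mathrm{neg}$ is disjoint from $\mathrm{pre}\cup\mathrm{open}$ and intersects $\mathrm{add}$.*

*A* completion *$M$ assigns to each $\mathtt a$ and $x\in\mathrm{open}(\mathtt a)$ an upward-closed family $M(\mathtt a,x)$ of subsets of $V$. The action $\mathtt a$ is applicable in $s$ if $\mathrm{pre}(\mathtt a)\subseteq s\subseteq V\setminus\mathrm{neg}(\mathtt a)$. Under $M$ it removes $\mathrm{del}(\mathtt a)$, removes each $x\in\mathrm{open}(\mathtt a)$ with $s\in M(\mathtt a,x)$, and adds $\mathrm{add}(\mathtt a)$. A* solution *is an applicable action sequence that leads from $\emptyset$ to the full state $V$.*

As in Lemma 7 of Bachor and Behnke (2024), we exhibit each action in prepared states. A *setup* for a state $\sigma$ is a fresh action that occurs once in the trace and has target $\sigma$. A *probe* of $\mathtt a$ is a setup followed by $\mathtt a$.

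Fix a number of rounds $r\ge1$. We use fresh variables $\mathit{ok}$ and $\mathit{win}$, and fresh *markers* $\lambda_{\mathtt a}$, $u_{\mathtt a,\rho}$, $v_{\mathtt a,\rho}$ for $\mathtt a\in\mathcal A$ and $1\le\rho\le r$. Let

$$K:=\{\mathit{ok}\}\cup\{\lambda_{\mathtt a}\mid\mathtt a\in\mathcal A\},\qquad U_{\mathtt a}:=(V\setminus\mathrm{neg}(\mathtt a))\cup K.$$

There are three kinds of probes of $\mathtt a$. We omit the indices of the markers.

| Probe | Source of $\mathtt a$ | Target of $\mathtt a$ |
|---|---|---|
| lower | $\mathrm{pre}(\mathtt a)\cup\{\lambda\}$ | $(\mathrm{pre}(\mathtt a)\setminus\mathrm{del}(\mathtt a))\cup\mathrm{add}(\mathtt a)\cup\{\lambda\}$ |
| upper | $U_{\mathtt a}\cup\{u\}$ | $(U_{\mathtt a}\setminus(\mathrm{del}(\mathtt a)\cup\mathrm{open}(\mathtt a)))\cup\mathrm{add}(\mathtt a)\cup\{u\}$ |
| top | $U_{\mathtt a}\cup\{u,v\}$ | $\mathrm{add}(\mathtt a)\cup\{v\}$ |

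The lower probe forces the specified effects. The upper probe shows which variables survive. The top probe rules out that they survive only by being deleted and added again.

**Definition 7.** *The trace $\mathtt t(\mathcal T,r)$ consists of, in this order,*

1. *the lower probes of all actions,*
2. *a setup for $K$, called the* start*,*
3. *for $\rho=1,\dots,r$ and each $\mathtt a\in\mathcal A$, the upper and then the top probe of $\mathtt a$ with the markers of round $\rho$,*
4. *a setup for $V\cup K$, followed by fresh actions $\mathtt w$ and $\mathtt g$, both with target $V\cup K\cup\{\mathit{win}\}$.*

We first show that every consistent domain simulates the task under some completion.

**Lemma 3.** *Let $\tau=\mathtt t(\mathcal T,r)$ and $\delta\in\Delta(\tau)$. Define the completion*

$$M_\delta(\mathtt a,x):=\{s\subseteq V\mid x\in D_{\mathtt a}(s\cup K)\}.$$

*(i) If $\mathtt a$ leads from $s$ to $s'$ under $M_\delta$, then $A_{\mathtt a}(s\cup K)=\mathrm{add}(\mathtt a)$ and $\mathrm{app}(\delta,s\cup K,\mathtt a)=s'\cup K$.*

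*(ii) If $\mathcal T$ has a solution of length $\ell\le r$ under $M_\delta$, then $\tau$ has a subplan of length $2|\mathcal A|+\ell+3$ that is valid in $\delta$.*

*Proof.* (i) Let $\mu=s\cup K$. Let $\nu_{\mathrm{low}},\nu_{\mathrm{up}},\nu_{\mathrm{top}}$ be the sources of $\mathtt a$ in its lower probe and in its probes of round 1. Then

$$\nu_{\mathrm{low}}\subseteq\mu\subseteq\nu_{\mathrm{up}}\subseteq\nu_{\mathrm{top}}.$$

By Lemma 1(i), $\mathtt a$ is applicable in $\mu$, $\mathrm{add}(\mathtt a)\subseteq A_{\mathtt a}(\mu)$, and $\mathrm{del}(\mathtt a)\subseteq D_{\mathtt a}(\mu)$. By Lemma 1(ii), $A_{\mathtt a}(\nu_{\mathrm{up}})$ lies in both the upper and the top target. These intersect in $\mathrm{add}(\mathtt a)$, so

$$A_{\mathtt a}(\mu)=A_{\mathtt a}(\nu_{\mathrm{up}})=\mathrm{add}(\mathtt a).$$

Hence $\mathrm{del}(\mathtt a)$ is removed, and a variable $x\in s\cap\mathrm{open}(\mathtt a)$ is removed exactly if $s\in M_\delta(\mathtt a,x)$. Every other variable of $\mu$ lies in the upper target. By Lemma 1(ii) it is either not in $D_{\mathtt a}(\mu)$ or in $\mathrm{add}(\mathtt a)$, and it survives in both cases.

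(ii) Keep $\tau$ up to and including the start. Then take the $\rho$-th action of the solution from round $\rho$, for $\rho=1,\dots,\ell$. By (i) this is valid and reaches exactly $V\cup K$. From there, $\mathtt w$ and $\mathtt g$ apply as they do in $\tau$. □

Conversely, the probes do not create any unintended shortcut.

**Lemma 4.** *Let $\tau=\mathtt t(\mathcal T,r)$. For every completion $M$ there is a domain $\delta_M\in\Delta(\tau)$ such that $\tau$ is optimal in $\delta_M$ if $\mathcal T$ has no solution under $M$. Its additions are unconditional. It has one delete effect for each minimal member of each $M(\mathtt a,x)$, and polynomially many further effects with conditions of size at most one.*

*Proof.* The domain uses only the variables of $\tau$. An action $\mathtt a\in\mathcal A$ has the precondition $\mathrm{pre}(\mathtt a)$. It adds $\mathrm{add}(\mathtt a)$ and deletes $\mathrm{del}(\mathtt a)$ unconditionally. Its other delete effects are

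- $C\triangleright x$ for $x\in\mathrm{open}(\mathtt a)$ and each minimal $C\in M(\mathtt a,x)$,
- $\{z\}\triangleright\mathit{ok}$ for $z\in\mathrm{neg}(\mathtt a)$,
- $\{u\}\triangleright x$ for each $u$-marker and $x\in\mathrm{open}(\mathtt a)$,
- $\{v\}\triangleright z$ for each $v$-marker and $z\notin\mathrm{add}(\mathtt a)\cup\{v\}$.

A setup with source $\nu$ and target $\sigma$ requires $\nu$, adds $\sigma\setminus\nu$, and deletes everything outside $\sigma$. Whenever it is applicable, its result is $\sigma$.

The action $\mathtt w$ requires $V\cup K$, adds $\mathit{win}$, and has the delete effect $\{z\}\triangleright\mathit{ok}$ for every $u$- or $v$-marker $z$. The action $\mathtt g$ requires $\{\mathit{ok},\mathit{win}\}$ and has no effects. Comparison with Definition 7 shows that $\delta_M\in\Delta(\tau)$.

Now assume that $\mathcal T$ has no solution under $M$. Let $\mathtt p_0,\dots,\mathtt p_N$ be the setups in the order of $\tau$, and let $\pi$ be any valid plan that ends in $\mathtt g$.

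*Claim: $\pi$ contains $\mathtt p_N$.*

Only setups add $\mathit{ok}$. So $\pi$ has a last setup, and $\mathit{ok}$ holds from then on. This setup deletes $\mathit{win}$, so $\mathtt w$ occurs after it.

If the target of this setup contains a $v$-marker, no later action removes that marker. If it contains a $u$-marker but no $v$-marker, the same is true of the $u$-marker. In both cases $\mathtt w$ would delete $\mathit{ok}$. The setups of lower probes do not provide $\mathit{ok}$. Only the start and $\mathtt p_N$ remain.

Suppose the last setup is the start. The actions between it and the next $\mathtt w$ belong to $\mathcal A$. They respect their negative preconditions, because $\mathit{ok}$ survives, and they change $V$ as prescribed by $M$. Since $\mathtt w$ requires $V$, they form a solution, a contradiction.

*Claim: $|\pi|\ge|\tau|$.*

For $j<N$, define the *key* of $\mathtt p_j$ to be its marker $\lambda$, $u$, or $v$ if it begins a lower, upper, or top probe, respectively. The key of the start is $\mathit{ok}$. The key of $\mathtt p_j$ is required by $\mathtt p_{j+1}$ and can be added only by setups of index at least $j$.

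Let $T_j$ be the first position of $\pi$ that holds a setup of index at least $j$. That setup is $\mathtt p_j$, since a setup of larger index would need an earlier one of index at least $j$. Hence $T_0<\dots<T_N$.

Suppose $\mathtt p_j$ begins a probe of $\mathtt a$. Then $\mathtt p_{j+1}$ requires the nonempty set $\mathrm{add}(\mathtt a)\cap\mathrm{neg}(\mathtt a)$, which is absent from the target of $\mathtt p_j$. Thus $T_{j+1}\ge T_j+2$. It follows that $T_N$ is at least the position of $\mathtt p_N$ in $\tau$. Both $\mathtt w$ and $\mathtt g$ must still follow. □

### Hiding Information from an Effect

An open deletion acts as an oracle whose answers are chosen by the learner. It sees the whole state, however, and could adapt each answer to the other questions being asked. We prevent this in order to encode dependency quantified Boolean formulas.

**Definition 8.** *A* dependency formula *$\Phi$ consists of a formula $\varphi(y_1,\dots,y_n,x_1,\dots,x_k)$ in conjunctive normal form, with $m$ clauses and $k\ge1$, and sets $I_1,\dots,I_k\subseteq\{1,\dots,n\}$. A* strategy *is a tuple of functions $F_i:\{0,1\}^{I_i}\to\{0,1\}$. It is* winning *if*

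$$\varphi\big(\gamma,F_1(\gamma|_{I_1}),\dots,F_k(\gamma|_{I_k})\big)\text{ is false for all }\gamma\in\{0,1\}^n.$$

Peterson, Reif, and Azhar (2001) showed that it is NEXP-complete to decide whether such functions exist that make a given propositional formula $\psi$ *true* for all $\gamma$. This reduces to the existence of a winning strategy. Let $\varphi$ be the Tseitin encoding of $\neg\psi$, and treat its auxiliary variables as further $y$-variables that lie in no $I_i$.

The open task $\mathcal T_\Phi$ has the following variables:

- $y_j^0$ and $y_j^1$ record the value of $y_j$, and $z_j$ records that it has been set;
- $x_i$ holds the $i$-th answer, and $l_i$ and $e_i$ record that it has been loaded and evaluated;
- $t_i$ records a test of the $i$-th oracle, $c_h$ records that clause $h$ is satisfied, and $\mathit{done}$ is a final flag.

Let $G$ be the set of variables in the first two items, and let $T=\{t_1,\dots,t_k\}$. Put $Y_i=\{y_j^0,y_j^1\mid j\in I_i\}$. For $q\in\{0,1\}^{I_i}$, put $Y(q)=\{y_j^{q_j}\mid j\in I_i\}$. The actions are as follows, with one action $\mathtt{sat}_{h,L}$ for each literal $L$ of clause $h$.

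| Action | pre | neg | add |
|---|---|---|---|
| $\mathtt{set}_{j,b}$ | $\emptyset$ | $z_j$ | $z_j,\ y_j^b$ |
| $\mathtt{load}_i$ | $\{z_j\mid j\in I_i\}$ | $l_i$ | $l_i,\ x_i$ |
| $\mathtt{ask}_i$ | $l_i$ | $e_i$ | $e_i$ |
| $\mathtt{sat}_{h,y_j}$ | $y_j^1$ | $c_h$ | $c_h$ |
| $\mathtt{sat}_{h,\neg y_j}$ | $y_j^0$ | $c_h$ | $c_h$ |
| $\mathtt{sat}_{h,x_i}$ | $e_i,\ x_i$ | $c_h$ | $c_h$ |
| $\mathtt{sat}_{h,\neg x_i}$ | $e_i$ | $c_h,\ x_i$ | $c_h$ |
| $\mathtt{end}$ | $c_1,\dots,c_m$ | $T$ | $V\setminus\{c_1,\dots,c_m\}$ |
| $\mathtt{fill}_i$ | $e_i,\ x_i$ | $T$ | $\{t_i\}\cup\big(G\setminus(Y_i\cup\{e_i,x_i\})\big)$ |
| $\mathtt{catch}_i$ | $t_i$ | $x_i$ | $V\setminus\{t_i\}$ |

In addition, $\mathrm{open}(\mathtt{ask}_i)=\{x_i\}$ and $\mathrm{del}(\mathtt{fill}_i)=\{e_i\}$. All other $\mathrm{open}$ and $\mathrm{del}$ sets are empty. These actions meet the requirements of Definition 6.

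That shortcuts correspond to satisfying assignments is an idea of Fink and Yang (1992). The new ingredient is the test formed by $\mathtt{fill}_i$ and $\mathtt{catch}_i$. It asks the same question $q$ in a smallest and in a largest context,

$$\underline s_i(q):=Y(q)\cup\{z_j\mid j\in I_i\}\cup\{l_i,x_i\},\qquad \overline s_i(q):=Y(q)\cup\{t_i\}\cup\big(G\setminus(Y_i\cup\{e_i\})\big).$$

Different answers give a solution. Equal answers fix, by monotonicity, the answer in every context in between.

**Lemma 5.**

*(i) Let $F$ be a winning strategy. Let $M$ be a completion such that, whenever $s\cap Y_i=Y(q)$, we have $s\in M(\mathtt{ask}_i,x_i)$ if and only if $F_i(q)=0$. Then $\mathcal T_\Phi$ has no solution under $M$. The families generated by the sets $Y(q)$ with $F_i(q)=0$ form such a completion.*

*(ii) Let $M$ be a completion under which $\mathcal T_\Phi$ has no solution of length at most $\ell_\Phi:=n+2k+m+5$. Define $F_i(q)=0$ if $\underline s_i(q)\in M(\mathtt{ask}_i,x_i)$, and $F_i(q)=1$ otherwise. Then $F$ is winning.*

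*Proof.* (i) The last sentence holds because distinct sets $Y(q)$ with $q\in\{0,1\}^{I_i}$ are incomparable. Only $\mathtt{end}$ and the $\mathtt{catch}$ actions add $\mathit{done}$. We consider an execution without these actions and show that none of them becomes applicable.

Before the first $\mathtt{fill}$, each $y_j$ is set at most once. Each $\mathtt{load}_i$ occurs at most once, after all of $I_i$ has received some values $q$. Each $\mathtt{ask}_i$ occurs at most once, after $\mathtt{load}_i$. So whenever $e_i$ holds, $x_i$ holds exactly if $F_i(q)=1$.

Extend the values set so far to an assignment $\gamma$. Every $c_h$ that holds belongs to a clause satisfied by $\gamma$ together with the answers of $F$. Since $F$ is winning, some $c_h$ is missing and $\mathtt{end}$ is inapplicable. No $\mathtt{catch}$ action is applicable, since no $t_i$ holds.

Now suppose that $\mathtt{fill}_i$ occurs. Its precondition implies $F_i(q)=1$. From then on, $t_i$ blocks $\mathtt{end}$ and all $\mathtt{fill}$ actions, so $\mathtt{catch}_i$ is the only candidate left. All $z_j$ hold, so the part of the state in $Y_i$ remains $Y(q)$. Therefore $x_i$ is never deleted, and $\mathtt{catch}_i$ stays inapplicable.

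(ii) Write $M_i=M(\mathtt{ask}_i,x_i)$.

*Claim: If $\underline s_i(q)\subseteq s\subseteq\overline s_i(q)$, then $s\in M_i$ if and only if $F_i(q)=0$.*

If $F_i(q)=0$, then $s\in M_i$ by upward closure. Suppose $F_i(q)=1$ and $s\in M_i$. Then $\overline s_i(q)\in M_i$. Set the variables of $I_i$ according to $q$ and apply

$$\mathtt{load}_i,\ \mathtt{ask}_i,\ \mathtt{fill}_i,\ \mathtt{ask}_i,\ \mathtt{catch}_i.$$

The first $\mathtt{ask}_i$ is applied in $\underline s_i(q)$ and keeps $x_i$. The second is applied in $\overline s_i(q)$ and deletes it. This is a solution of length at most $n+5$, a contradiction.

*Claim: $F$ is winning.*

Suppose that $\gamma$ and the answers of $F$ satisfy $\varphi$. Set all $y_j$ according to $\gamma$, and apply $\mathtt{load}_i,\mathtt{ask}_i$ for $i=1,\dots,k$. The state in which $\mathtt{ask}_i$ is applied lies between $\underline s_i(\gamma|_{I_i})$ and $\overline s_i(\gamma|_{I_i})$. By the first claim, $x_i$ holds afterwards exactly if $F_i(\gamma|_{I_i})=1$. We can therefore apply one $\mathtt{sat}$ action per clause and then $\mathtt{end}$. This is a solution of length $n+2k+m+1$, a contradiction. □

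## Computational Complexity

We now combine the three tools to prove the main result.

**Theorem 1.** *For domains with negation-free conditional effects, deciding whether a given trace $\tau$ is perfectly justified (optimal) in some $\delta\in\Delta(\tau)$ is* NEXP-complete. *This remains true if only deletions may be conditional.*

*Moreover, for every fixed $\varepsilon>0$ it is* NEXP-hard *to distinguish the following cases:*

*(a) $\tau$ is optimal in some consistent domain whose additions are unconditional;*

*(b) $\Delta(\tau)\neq\emptyset$, and in every consistent domain $\tau$ has a valid subplan of length at most $|\tau|^\varepsilon$.*

*Proof.* Membership: Actions that do not occur in $\tau$ can be discarded. Apply Lemma 2 to the set of all plans of length at most $|\tau|$ over the remaining actions. If a suitable domain exists, then one of exponential size exists. We guess it, check consistency, and simulate all these plans in exponential time.

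Hardness: Given $\Phi$, let $\mathcal A$ be the action set of $\mathcal T_\Phi$. Put

$$r=(2|\mathcal A|+\ell_\Phi+3)^{\lceil1/\varepsilon\rceil},\qquad \tau=\mathtt t(\mathcal T_\Phi,r).$$

This trace can be constructed in polynomial time. It satisfies $|\tau|\ge r$, and $\Delta(\tau)\ne\emptyset$ by Lemma 4.

If $\Phi$ has a winning strategy, Lemma 5(i) gives a completion without solutions. Lemma 4 then yields (a).

If $\Phi$ has no winning strategy, let $\delta\in\Delta(\tau)$. By Lemma 5(ii) there is a solution of length at most $\ell_\Phi$ under $M_\delta$. Lemma 3(ii) gives a valid subplan of length at most $2|\mathcal A|+\ell_\Phi+3\le|\tau|^\varepsilon$. This is (b). □

**Remark.** Since $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem, these problems lie outside NP unconditionally. The lower bound also holds under the convention of Bachor and Behnke that no action adds a variable that it requires or deletes, because $\delta_M$ obeys it.

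The same reduction settles the case of short conditions.

**Theorem 2.** *Fix $c\ge1$, and admit only domains over the variables of $\tau$ whose conditions are negation-free and of size at most $c$. Then domain learning for perfect justification (optimality) is $\Sigma_2^{\mathrm P}$-complete.*

*Proof.* Membership: Restricted to the actions of $\tau$, such a domain has polynomial size. Guess it, check consistency, and verify that no subplan (no shorter plan with the same last action) is valid.

Hardness: Let all $I_i$ be empty. A winning strategy then exists exactly if $\exists\bar x\,\forall\bar y\,\neg\varphi$ holds, which is $\Sigma_2^{\mathrm P}$-hard to decide (Stockmeyer 1976). In the proof of Theorem 1, all conditions of $\delta_M$ now have size at most one. □

Well-justification concerns only linearly many subplans. Even so, it loses the tractability that it has in STRIPS.

**Theorem 3.** *Given a set of traces, deciding whether all are well-justified in one consistent domain with negation-free conditional effects is* NP-complete. *This remains true if only deletions may be conditional, and under the restriction of Theorem 2.*

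*Proof.* Membership: Apply Lemma 2 to the prefixes of the given plans and of their subplans with one action dropped. Under the restriction of Theorem 2, all relevant domains already have polynomial size.

Hardness: Satisfiability is NP-hard for formulas in which every clause is all-positive or all-negative (Gold 1978). We may assume that both kinds occur. Identify each clause with its nonempty set of variables $C\subseteq X$, and let $\sigma=X\cup\{p,v\}$.

Below, $[\nu]$ denotes a setup for $\nu$, and an arrow gives the target of an action. The actions $\mathtt g$ and $\mathtt g_C$ leave the state unchanged. For each negative clause $C$ we take the traces

1. $[\sigma],\quad \mathtt d\to X\cup\{p\},\quad \mathtt o\to X\cup\{\mathit{ok}\},\quad \mathtt g_C$;
2. $[C\cup\{\mathit{ok}\}],\quad \mathtt g_C$.

For each positive clause $C$ we take

3. $[\sigma],\quad \mathtt d'\to\sigma\cup\{u\},\quad \mathtt o\to\{\mathit{ok}\},\quad \mathtt b_C\to\{\mathit{ok},\mathit{win}\},\quad \mathtt g$;
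4. $[(\sigma\setminus C)\cup\{\mathit{ok}\}],\quad \mathtt b_C\to(\sigma\setminus C)\cup\{\mathit{ok},\mathit{win}\}$;
5. $[\sigma\cup\{\mathit{ok}\}],\quad \mathtt b_C\to\sigma\cup\{\mathit{win}\}$.

Let $R\subseteq X$ be the set of true variables of a satisfying assignment. Define a domain as follows.

- Each setup adds its target.
- The actions $\mathtt d$, $\mathtt d'$, and $\mathtt o$ require $p$. The action $\mathtt d$ deletes $v$, and $\mathtt d'$ adds $u$.
- The action $\mathtt o$ adds $\mathit{ok}$ and deletes $p,u,v$. It also has the deletions $\{u\}\triangleright x$ for $x\in X$ and $\{v\}\triangleright x$ for $x\in X\setminus R$.
- The action $\mathtt b_C$ requires $\mathit{ok}$, adds $\mathit{win}$, and has the deletions $\{x\}\triangleright\mathit{ok}$ for $x\in C$.
- The action $\mathtt g_C$ requires $C\cup\{\mathit{ok}\}$, and $\mathtt g$ requires $\{\mathit{ok},\mathit{win}\}$.

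This domain is consistent. Dropping a setup, an $\mathtt o$, or a non-final $\mathtt b_C$ makes the next action inapplicable. If $\mathtt d$ or $\mathtt d'$ is dropped, $\mathtt o$ yields $R\cup\{\mathit{ok}\}$. In trace 1, $\mathtt g_C$ then fails because $C\not\subseteq R$. In trace 3, $\mathtt b_C$ deletes $\mathit{ok}$ because $C\cap R\neq\emptyset$, and $\mathtt g$ fails.

Conversely, let all traces be well-justified in a consistent domain $\delta$. By Lemma 1 and traces 1 and 3, $\mathtt o$ is applicable in $\sigma$ and $A_{\mathtt o}(\sigma)=\{\mathit{ok}\}$. Let $\mu=\mathrm{app}(\delta,\sigma,\mathtt o)$ and $R=\mu\cap X$.

If $C\subseteq R$ for a negative clause, then $\mathtt g_C$ is applicable in $\mu$ by trace 2, so $\mathtt d$ can be dropped from trace 1.

If $C\cap R=\emptyset$ for a positive clause, then $\mu\subseteq\nu:=(\sigma\setminus C)\cup\{\mathit{ok}\}$. Trace 5 gives $\mathit{ok}\notin A_{\mathtt b_C}(\nu)$. Trace 4 and Lemma 1(ii) then give $\mathit{ok}\notin D_{\mathtt b_C}(\mu)$. By trace 3, $\mathtt b_C$ is applicable in $\mu$ and adds $\mathit{win}$, after which $\mathtt g$ is applicable. So $\mathtt d'$ can be dropped from trace 3.

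Both cases contradict well-justification. Hence $R$ satisfies all clauses. □

### The Information in a Justified Trace

The hardness of Theorem 1 has a positive counterpart: justification can replace exponentially many observations.

Fix an action $\mathtt{ask}$, variables $Y=\{y_j^0,y_j^1\mid 1\le j\le n\}$, a set $B$ of other variables, and $x\in B$. For $q\in\{0,1\}^n$ let $\nu(q)=B\cup Y(q)$. We say that a domain *computes* $f:\{0,1\}^n\to\{0,1\}$ if $\mathtt{ask}$ is applicable in every $\nu(q)$ and $x$ holds afterwards exactly if $f(q)=1$. For $n=2h$, let $\mathrm{EQ}(q,q')=1$ exactly if $q=q'$, where $q,q'\in\{0,1\}^h$.

**Theorem 4.** *Given a Boolean circuit for $f$, one can construct in polynomial time a trace $\tau_f$, together with $\mathtt{ask}$, $B$, and $x$, such that the following holds for domains with negation-free conditional effects.*

*(i) The trace $\tau_f$ is optimal in some consistent domain. Every consistent domain in which it is perfectly justified computes $f$.*

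*(ii) For $f=\neg\mathrm{EQ}$, every such domain has at least $2^h$ effects.*

*(iii) For $f=\mathrm{EQ}$, there is such a domain of polynomial size. In contrast, if a set of traces has a consistent domain and all its consistent domains compute $\mathrm{EQ}$, then it has at least $2^h$ transitions.*

*Proof.* (i) Let $\Phi$ have $k=1$ and $I_1=\{1,\dots,n\}$. Let $\varphi$ be the Tseitin encoding of $x_1\ne f(y_1,\dots,y_n)$, with the gate variables as further $y$-variables. The only winning strategy is $f$. Put

$$\tau_f=\mathtt t(\mathcal T_\Phi,\ell_\Phi),\quad \mathtt{ask}=\mathtt{ask}_1,\quad x=x_1,\quad B=K\cup\{z_1,\dots,z_n,l_1,x_1\}.$$

Then $\nu(q)=\underline s_1(q)\cup K$. The first statement follows from Lemmas 5(i) and 4.

If $\tau_f$ is perfectly justified in $\delta$, then by Lemma 3(ii) there is no solution of length at most $\ell_\Phi$ under $M_\delta$. The strategy of Lemma 5(ii) is therefore $f$. By Lemma 3(i), $\delta$ computes $f$.

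(ii) For each $q$, some deletion $C\triangleright x$ has $C\subseteq\nu(q,q)$. Suppose $C$ misses a variable of $Y(q,q)$. Then the deletion also fires after the corresponding bit is flipped. By Lemma 3(i), $x$ is not added in that state, although it must survive there. So $C\cap Y=Y(q,q)$, and the $2^h$ conditions are distinct.

(iii) The completion generated by the $2h$ pairs $\{y_j^b,y_{h+j}^{1-b}\}$ satisfies the hypothesis of Lemma 5(i). Lemma 4 gives a domain of polynomial size.

The lower bound adapts the standard argument for monotone formulas (see Angluin 1988). Take a domain consistent with the given traces. Replace the additions of $x$ by $\mathtt{ask}$ with the effects $\nu\triangleright x$, one for each observed source $\nu$ of $\mathtt{ask}$ with $x\in A_{\mathtt{ask}}(\nu)$. The resulting domain is still consistent and hence computes EQ. Fix $q$ and let $\mu=\nu(q,q)$.

Suppose $x\in A_{\mathtt{ask}}(\mu)$. Then $x$ is added at an observed source $\nu\subseteq\mu$. This source contains $Y(q,q)$, as otherwise $x$ would also be added on an unequal input.

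Suppose $x\notin A_{\mathtt{ask}}(\mu)$. Giving $\mathtt{ask}$ the further deletion $\mu\triangleright x$ produces a domain that does not compute EQ and is therefore inconsistent. So there is an observed source $\nu\supseteq\mu$ with $x\notin D_{\mathtt{ask}}(\nu)$. It contains no further variable of $Y$, as otherwise it would contain the state of an unequal input, where $x$ is deleted.

In both cases some observed source has $\nu\cap Y=Y(q,q)$. These sources are distinct for the $2^h$ values of $q$. □

### Formalisms with a Most Restrictive Domain

Theorem 1 uses two features: deletions are conditional, and conditions are negation-free. Without either of them, the argument of Bachor and Behnke can be restored.

**Theorem 5.**

*(i) If conditions are negation-free and only additions may be conditional, domain learning is in* P *for well-justification and in* coNP *for perfect justification and optimality.*

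*(ii) If the conditions of additions and deletions may be arbitrary conjunctions of literals, all three problems are in* P.

*Proof.* In each case we define a domain $\delta_0$ that is consistent whenever any domain is, and whose valid plans are valid in every consistent domain. It then suffices to examine $\delta_0$. The precondition of an action in $\delta_0$ is the intersection of its observed sources. This contains its precondition in any consistent domain.

(i) In $\delta_0$, each action deletes all variables of $\tau$ unconditionally. For each transition $(\nu,\mathtt a,\nu')$ and each $x\in\nu'$, the action $\mathtt a$ has the addition $\nu\triangleright x$.

With unconditional deletions, successor states are monotone in the source. So for consistent $\delta$, states $\mu\subseteq\mu'$, and $\mathtt a$ applicable to $\mu$ in $\delta_0$,

$$\mathrm{app}(\delta_0,\mu,\mathtt a)=\bigcup\{\nu'\mid(\nu,\mathtt a,\nu')\text{ observed},\ \nu\subseteq\mu\}\subseteq\mathrm{app}(\delta,\mu',\mathtt a).$$

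Taking $\mu=\mu'$ to be an observed source shows that $\delta_0$ is consistent. Induction on plan length shows that its valid plans are valid in $\delta$. Since $\delta_0$ has polynomial size, the bounds follow.

(ii) If two transitions have the same source and action but different targets, no domain is consistent. Otherwise, let $\delta_0$ follow the observed transitions and send every other applicable pair of state and action to $\{z\}$, for a fresh variable $z$. Conditions with negation can express this, since they can single out any state.

A valid plan of $\delta_0$ first follows observed transitions. It may then apply one further action whose precondition holds, and after that only actions with empty precondition. Such a plan is valid in every consistent domain.

At most $|\tau|+2$ states are reachable in $\delta_0$, and we can build this transition graph directly. Well-justification is decided by simulation and optimality by breadth-first search. Perfect justification is reachability over triples consisting of a state, a position in the plan, and a bit recording whether an action has been dropped. □

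## Conclusion

We determined the complexity of learning domains with conditional effects from justified, fully observed traces. With negation-free conditions of unbounded size, perfect justification and optimality lead to NEXP-complete problems, already for one trace and with only deletions conditional. The rule that learning costs no more than checking a plan therefore fails for this extension of STRIPS. In return, the justification assumption can be exponentially more informative than validity alone.

Our traces are designed for the purpose and rely on auxiliary actions and variables. It remains open whether the same gain in information occurs for natural distributions of optimal plans. We also leave open whether Theorem 3 holds for a single trace, and what happens when each condition may contain only a bounded number of negated variables.
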